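# Oscillation and Chaos of the Belief Propagation Decoder: The Limits of Length and Iteration Do Not Commute

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the belief propagation (BP) decoder of a long Gallager code when it is never stopped. Density evolution describes any fixed number of iterations, and it has been expected to describe the long run too. We show that it does not. For random $(l,r)$-regular codes with $l\ge3$ and $r$ large, on a binary symmetric channel with flipping probability about $c/r$, the decoder follows an explicit map of an interval for all time. Its fate is decided by $\lambda=4c(l-1)/(e^{4c}-1)$. If $\lambda<1$, the limits of block length and of iteration can be exchanged. If $\lambda>1$, then for almost every $c$ the decoder comes close to the true beliefs, leaves them within $O(\ln N)$ iterations, and oscillates forever, with a bit error rate strictly above that of density evolution. For small $c$ the dynamics is chaotic.

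## 1 Introduction

Ikeda, Tanaka and Amari [4] described iterative decoding as an exchange of $m$-projections, and singled out two questions: how accurate the decoder is, and whether it converges. Like Richardson [12], they gave a matrix whose spectrum decides the local stability of an equilibrium, and they left the global behavior open. Cycles and chaos were found for specially chosen inputs [9] and in simulations [1, 6]. These findings do not tell us what happens for a typical received word of a long code.

The standard tool for long codes is density evolution [13], which lets the length $N$ tend to infinity before the number of iterations $t$. Whether the opposite order gives the same answer is an open problem in [11, Section 7.1]. It does on the erasure channel. Korada and Urbanke [7] proved it below the decoding threshold for several decoders, and noted that experiments strongly suggest it at all channel parameters. Kudekar and Macris [8] proved it for low-density generator-matrix codes at high noise.

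We settle the problem for regular Gallager codes of large check degree, when each check contains a bounded mean number of errors. The decoder is ordinary sum-product BP with the correct channel parameter. There is a sharp transition: the limits commute on one side and fail to commute on the other (Theorem 5). For $l=3$ they fail for $0<c<0.314\ldots$. In that phase the decoder does not converge (Theorem 3), and all its late beliefs are worse than those of its first iteration (Theorem 4). We also prove that the decoder of a typical received word can be chaotic (Theorem 6). These noise levels lie above the decoding threshold.

The cause is a mode that density evolution never excites. Overconfident messages produce underconfident ones in the next iteration, and the error is multiplied by $-\lambda$. The idea that a Bayes-optimal iteration can be unstable in a direction hidden by its symmetry is due to Caltagirone, Zdeborová and Krzakala [3]. They found such a direction, by physics methods, for approximate message passing with matrices of nonzero mean. Our task is to control the exact decoder on a finite sparse graph for unbounded time.

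## 2 Framework for the Long Run

### 2.1 Gallager Codes and the BP Decoder

Let $G$ be uniform among the simple bipartite graphs with $N$ bits of degree $l\ge3$ and $M=lN/r$ checks of degree $r$. We write $i\in a$ and $a\in i$ for adjacency. A uniform codeword is sent over a binary symmetric channel with flipping probability $\sigma$, where
$$\kappa\overset{\rm def}{=}\frac{\sigma}{1-\sigma}=\frac{c}{r-1}.$$
Put $x_i=-1$ if bit $i$ is flipped and $x_i=1$ otherwise. The receiver knows the syndromes $s_a=\prod_{i\in a}x_i$. The true beliefs $q_i=\Pr(x_i=-1\mid s)$ give the $m$-projection of the posterior onto the factorizable distributions.

BP keeps a number $w_{a\to i}$ on each edge. One iteration $w'=\Phi_c(w)$ is
$$z_{j\to a}=\kappa\exp\Big(-\sum_{b\in j\setminus a}s_bw_{b\to j}\Big),\qquad \tanh\frac{w'_{a\to i}}2=\prod_{j\in a\setminus i}\frac{1-z_{j\to a}}{1+z_{j\to a}}.$$
It starts from $w^0=0$, and its belief $q_i^t$ has odds $\kappa\exp(-\sum_{a\in i}s_aw^t_{a\to i})$. This is the two-decoder iteration of [4], with repetition codes and parity checks as the components. If all the $z_{j\to a}$ are below 1, then
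$$w'_{a\to i}=\ln\coth\sum_{j\in a\setminus i}\operatorname{artanh}z_{j\to a}.\tag{1}$$
With $h_j=-\ln z_{j\to a}$ we always have
$$|w'_{a\to i}|\le\min_{j\in a\setminus i}|h_j|,\qquad \frac{\partial w'_{a\to i}}{\partial h_j}=\frac{\sinh w'_{a\to i}}{\sinh h_j},\qquad \sum_j\Big|\frac{\partial w'_{a\to i}}{\partial h_j}\Big|\le1.\tag{2}$$
Indeed, the last sum is $\sum_j\sinh y_j/\sinh\sum_jy_j$, where $y_j=\ln\coth(|h_j|/2)$.

We recall density evolution [13]. On a tree, $u_{a\to i}=x_is_aw_{a\to i}$ depends only on the noise behind $a$, and
$$\tanh\frac{u'_{a\to i}}2=\prod_{j\in a\setminus i}\tanh\frac{\hat h_j}2,\qquad \hat h_j=-x_j\ln\kappa+\sum_{b\in j\setminus a}u_{b\to j}.\tag{3}$$
Bit $i$ is decided wrongly when $\Lambda_i=-x_i\ln\kappa+\sum_{a\in i}u_{a\to i}$ is negative, and a tie counts one half. Let $P_b(t)$ be the fraction of wrong decisions. On a tree, $q_i^t$ is the exact posterior given the syndromes it uses, and $\Pr(u<0\mid |u|)=1/(1+e^{|u|})$ when $u\ne0$. Hence $\lim_N\mathbb EP_b(t)$ decreases, as $t\to\infty$, to a limit $P_{\rm DE}$.

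### 2.2 A Map of the Interval

A check is unsatisfied with probability about $p=(1-e^{-2c})/2$. If all messages equal $\xi$, eq.(1) suggests that the next ones are close to
$$f(\xi)=\ln\coth\big(c\,g(\xi)^{l-1}\big),\qquad g(\xi)=(1-p)e^{-\xi}+pe^{\xi}=\frac{\cosh(\xi-\xi_*/2)}{\cosh(\xi_*/2)},$$
where $\xi_*=\ln\coth c$. We have $f(0)=f(\xi_*)=\xi_*$. Moreover $f>\xi_*$ on $(0,\xi_*)$, $f<\xi_*$ on $(\xi_*,\infty)$, and
$$f'(\xi_*)=-\lambda,\qquad\lambda=\frac{4c(l-1)}{e^{4c}-1}.$$

Throughout, we fix $l$ and a compact interval $I\subset(0,\infty)$ on which $\lambda\ne1$. We take $c\in I$ and a fixed $r\ge r_0(l,I)$, and let $N\to\infty$. "With high probability" (w.h.p.) refers to this limit. The positive constants $C$ and $\gamma$ depend only on $l$ and $I$, and may change from line to line. A term $o_N(1)$ vanishes as $N\to\infty$. A term $o(1)$ vanishes when $N\to\infty$ and then $r\to\infty$.

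### 2.3 Typical Graphs and Syndromes

For vectors on the edges, $\langle u,v\rangle$ is the average of $u_ev_e$, and $\|\cdot\|$ is the corresponding norm. We write $\mathbf 1\otimes\psi$ for the map $v\mapsto\langle\psi,v\rangle\mathbf 1$. A *step through $j$* is a pair $(b\to j)\Rightarrow(a\to i)$ with $j\in a\setminus i$ and $b\in j\setminus a$. Let $A$ be the doubly stochastic matrix which averages over the predecessors of an edge. The following three properties hold w.h.p.

**(G1)** Every ball of radius $R=\lfloor(\log_rN)/10\rfloor$ contains at most one cycle, and all but $\sqrt N$ of these balls are trees.

The first part is [2, Lemma 5]. The second follows from Markov's inequality, since the expected number of exceptions is $O(r^{2R+2})$.

**(G2)** $\|A^2-\mathbf 1\otimes\mathbf 1\|\le Cr^{-1/2}$.

By [2, Theorem 4], all $M$ singular values of the parity check matrix $H$, except the largest, are within $\sqrt{l-1}+o_N(1)$ of $\sqrt{r-1}$. Up to $O(1/r)$ in norm, $A=QB$, where $Q$ averages over the edges of a check and $B$ over the other edges of a bit. On functions of the checks, $QBQ$ acts as $(HH^T-r)/(r(l-1))$. This gives (G2).

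**(G3)** Let $(a_1,\dots,a_l)$ be the checks of a uniform bit in uniform order. For all functions $v_1,\dots,v_l$ from the checks to $[-1,1]$, the mean of $\prod_kv_k(a_k)$ is within $Cr^{-1/2}$ of the product of the means of the $v_k$.

By multilinearity it suffices to treat the $2^{lM}$ choices with values $\pm1$. In the configuration model the expected difference is $O(1/N)$, and a switching changes it by at most $4/N$. Azuma's inequality and a union bound give (G3), because the graph is simple with probability bounded below as $N\to\infty$. Taking $v_1$ to be the sign of the error, we obtain, for every bounded $v$ with mean $\bar v$,
$$\frac1r\sum_{j\in a}\prod_{b\in j\setminus a}v_b=\bar v^{\,l-1}+O(r^{-1/2})\quad\text{in mean absolute value over }a.\tag{4}$$
The same holds for symmetrized products of different functions.

Some checks have atypical surroundings, and their messages can be very large. Call $j\in a$ a *witness* of $a$ if all other checks of $j$ are unsatisfied. Call $a$ a *seed* if it has fewer than $\alpha r$ witnesses, where $\alpha=\alpha(l,I)$ is small. A *walk* moves between checks that share a bit. It is *dense* if it makes $n\ge1$ moves and visits at least $n/\sqrt r$ distinct seeds. Let $d(a)$ be the greatest length of a dense walk from $a$, or 0 if there is none.

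**Lemma 1.** *W.h.p. the fraction of unsatisfied checks is $p+O(1/r)$, and*
$$\max_ad(a)\le\frac{C\ln N}{\sqrt r},\qquad\frac1M\sum_{a:\,d(a)>0}e^{r^{1/4}d(a)}\le r^{-10}.\tag{5}$$

*Proof.* Fix $G$ with (G1). Averages of bounded local functions of the noise concentrate by Chebyshev's inequality. This gives the first claim.

Take $k$ checks on a walk of length at most $R/3$. Orient the surrounding ball so that every vertex has at most one incoming edge, which is possible by (G1). Among the out-neighbors of each check, name $\lfloor(r-1)/2\rfloor$ bits its candidates and as many others its coins. Consider the checks $b$ which are out-neighbors of the candidates of our $k$ checks. They are distinct, and none contains a coin of another. Given all the noise except their coins, their syndromes are independent, and each is $-1$ with probability at least $\gamma$. The candidates are thus witnesses independently, with probability bounded below. For small $\alpha$, Chernoff's bound shows that all $k$ checks are seeds with probability at most $e^{-\gamma rk}$.

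Hence a dense walk of length $n\le R/3$ starts at $a$ with probability at most $(lr)^n2^{n+1}e^{-\gamma\sqrt r\,n}\le e^{-\gamma\sqrt r\,n/2}$. A dense walk of length at least $n_0=\lceil C\ln N/\sqrt r\rceil$ splits into pieces with lengths in $[n_0,2n_0)$, one of which is dense. A union bound gives the first part of eq.(5). For the second, bound the sum by $\sum_{n\le n_0}e^{r^{1/4}n}$ times the fraction of checks from which a dense walk of length $n$ starts. Each fixed term concentrates, and Markov's inequality controls the tail. $\square$

We call $(G,s)$ *typical for $c$* if (G1)–(G3) and the conclusions of Lemma 1 hold. We assume this from now on.

### 2.4 Reduction of the Decoder to the Map

Start with the seeds as one-point clusters. While two clusters are within four moves, join the closest two by a shortest walk. A final cluster with $k$ seeds has at most $4k-3$ checks. Call its checks *wild*, and call their bits *exposed*. A check is *regular* if it has no exposed bit.

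A tour of a cluster is dense, even if it starts one move away. So irregular checks have $d(a)>0$, and the cluster of a wild check $a$ has at most $d(a)+1$ checks. Put $W=\ln\coth(\alpha\min I/3)$. By decreasing $\alpha$ we may assume that $W$ exceeds 1 and $\max f$. Define the convex set
$$K=\{w:\ |w_{a\to i}|\le W\text{ if }a\text{ is not wild},\quad 0\le w_{a\to i}\le W\text{ if }a\text{ is regular}\}.$$
Let $m(w)$ be the mean of $w$ over the edges of regular checks.

**Theorem 1.** *Let $w^0$ be a constant in $[0,W]$, and let $w^{t+1}=\Phi_{c_t}(w^t)$ with $|c_t-c|\le c/2$. Put $m_t=m(w^t)$. For all $t$, we have $w^t\in K$, $|w^t_{a\to i}|\le Wr^{d(a)}$, and*
$$m(|w^t-m_t\mathbf 1|)\le Cr^{-1/2},\qquad m_{t+1}=\ln\coth\big(c_t\,g(m_t)^{l-1}\big)+O(r^{-1/2}).$$

*Proof.* We first show that $K$ is invariant. Let $a$ be a check that is not wild. Suppose $j\in a$ has another check that is irregular. Then a path leads from $j$, avoiding $a$, to a wild check within two moves of $a$. All such wild checks belong to one cluster. Three such bits $j$ would give two cycles, contrary to (G1).

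So $a\setminus i$ contains at least $\alpha r-3$ witnesses whose other checks are all regular. Each of them has $c_t/(r-1)\le z_{j\to a}\le C/r$, and the remaining factors in the update have modulus at most 1. This gives $|w'_{a\to i}|\le W$. If $a$ is regular, every $z_{j\to a}$ is at most $C/r$, so $w'_{a\to i}>0$.

Next let $a$ be wild. By (G1), some $j\in a\setminus i$ leads into a branch of the ball that is a tree. By eq.(2), $|w^{t+1}_{a\to i}|\le2\ln r+(l-1)\max_{b\in j\setminus a}|w^t_{b\to j}|$. Repeating this down the branch, we leave the cluster or reach time 0 within $d(a)+1$ rounds. This proves the bound $Wr^{d(a)}$.

For a regular check, all $z_{j\to a}$ are of order $1/r$. By eq.(1), its messages are within $O(1/r)$ of one number $v_a^t\in[0,W]$. Set $v_a^t=0$ for the irregular checks, whose fraction is at most $r^{-10}$. Apply eq.(4) to $e^{-s_bv^t_b}$, and call the mean of this function $\bar g_t$. We get
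$$m\big(|w^{t+1}-\ln\coth(c_t\bar g_t^{\,l-1})\mathbf 1|\big)\le Cr^{-1/2}.$$
This holds whatever the spread of $v^t$, so errors do not accumulate, and the first estimate follows for all $t$. That estimate and Lemma 1 give $\bar g_t=g(m_t)+O(r^{-1/2})$, and hence the second. $\square$

### 2.5 Linearization

Theorem 1 cannot tell whether the decoder leaves $\xi_*$, since its errors do not vanish with $N$. We need the Jacobian, in a norm that absorbs the amplification inside the clusters.

Call a step *heavy* if it passes through an exposed bit. Give a heavy step the factor $r^2$ and any other step the factor $1/2$. Consider a chain of $n\le R/4$ steps that starts at a check $b$ and whose steps leave distinct edges. Let $h$ be its number of heavy steps. Let $k$ be the number of seeds in the clusters adjacent to the bits it passes through.

The chain passes through each bit at most $l$ times. It is non-backtracking, so by (G1) its trace has degrees at most 4, and any check is adjacent to at most five of its bits. Thus $h\le20lk$. Adding tours of the clusters gives a walk from $b$ of length at most $n+8k$, which is dense if $k\ge2n/\sqrt r$. Therefore $h\le40l(n/\sqrt r+d(b))$, and
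$$\text{the product of the factors along the chain is at most }r^{Cd(b)}2^{-n/2}.\tag{6}$$

Call a cycle with at most $R/4$ checks *bad* if the product around it exceeds 1. By eq.(6), a bad cycle through $b$ has at most $Cd(b)\ln r$ checks. Change to 1 the factors of the steps along bad cycles, and let $E_0$ be the set of their edges. Define $\omega_e\ge1$ as the supremum of the products over all chains from $e$, including the empty chain. Then
$$\omega_{e'}\ge(\text{factor of }e'\Rightarrow e)\,\omega_e.\tag{7}$$

To bound $\omega$, note that a minimal closed subchain of at most $R/4$ steps goes once around a cycle. Deleting it does not decrease the product. After all such deletions, cut the chain into pieces of $\lfloor R/4\rfloor$ steps and a remainder. Each piece meets at most one bad cycle. By eqs.(5) and (6), a full piece has product at most $N^{-\gamma/\ln r}$, and the remainder has product at most $N^{C\ln r/\sqrt r}$. So only chains shorter than $R/4$ matter.

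Consequently $\omega_{b\to j}\le N^{1/20}$ always, and $\omega_{b\to j}\le r^{Cd(b)}$ if the ball around $b$ is a tree. Put $\Omega=\operatorname{diag}(\omega)$. By (G1) and eq.(5), every trajectory in Theorem 1 satisfies, uniformly in $t$,
$$\Pr{}_e(\omega_e>1)+\|\omega-\mathbf 1\|=o(1),\qquad\|\Omega w^t\|\le C,\qquad\|1_{E_0}\Omega w^t\|=o_N(1),\tag{8}$$
where $e$ is a uniform edge.

For $\xi\in[0,W]$, define the convex set
$$\mathcal N(\xi,\eta)=\{(w,c'):\ w\in K,\ m(|w-\xi\mathbf 1|)\le2\eta,\ |c'-c|\le\eta\}.$$
Put $\beta(\xi)=2g(\xi)^{l-1}/\sinh(2cg(\xi)^{l-1})$.

**Lemma 2.** *For every $\delta>0$, the following holds when $\eta$ is small and $r$, and then $N$, are large. Let $J$ and $\mathbf b$ be averages of $\Omega\,\partial_w\Phi\,\Omega^{-1}$ and $\Omega\,\partial_c\Phi$ over points of $\mathcal N(\xi,\eta)$. Let $J'$ be such an average over $\mathcal N(f(\xi),\eta)$. Then*
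$$\|J\|\le C,\qquad\|J\mathbf 1-f'(\xi)\mathbf 1\|\le\delta,\qquad\|\mathbf b+\beta(\xi)\mathbf 1\|\le\delta,\qquad\|J'J-\mathbf 1\otimes\psi_\xi-Z\|\le\delta.$$
*Here $Z=1_{E_0}Z1_{E_0}$ and $\|Z\|\le1$. The vector $\psi_\xi$ does not depend on $J$ or $J'$, has bounded entries, and satisfies $\langle\psi_{\xi_*},\mathbf 1\rangle=\lambda^2+o(1)$.*

*Proof.* Split $J=J_0+J_1+J_2$ into the steps along bad cycles, the other heavy steps, and the rest. By eqs.(2) and (7), $J_0$ is a partial permutation with entries of modulus at most 1, and $\|J_1\|\le l/r$. If $j$ is not exposed, then $z_{j\to a}\le C/r$ and $|w'_{a\to i}|\le W$. Hence $|J_2|\le CA$ entrywise.

By (G1), an edge has at most $2l$ successors and at most four predecessors in $E_0$. Schur's test gives $\|1_{E_0}A\|+\|A1_{E_0}\|\le Cr^{-1/2}$. So $J'J=J_2'J_2+Z+o(1)$, with $Z=J_0'J_0$.

Let $L_\xi$ be the matrix whose entry at the step $(b\to j)\Rightarrow(a\to i)$ is
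$$\frac{2c\,s_b}{(r-1)\sinh(2cg(\xi)^{l-1})}\exp\Big(-\xi\sum_{b'\in j\setminus a}s_{b'}\Big).$$
By eqs.(1) and (4), the new messages of regular checks are within $C\eta+o(1)$ of $f(\xi)$ in mean. By eqs.(2) and (8), the mean of $r|J_2-L_\xi|$ over the steps is then at most $C\eta+o(1)$. The same calculation gives the claim on $\mathbf b$, since $\partial_c\Phi=-c^{-1}\sum_j\partial w'/\partial h_j$ is bounded.

For a bounded function $v$ of the checks, eq.(4) gives $L_\xi v=\langle\phi_\xi,v\rangle\mathbf 1+o(1)$ in mean, where
$$\phi_\xi(b)=\frac{2c(l-1)g(\xi)^{l-2}}{\sinh(2cg(\xi)^{l-1})}\,s_be^{-\xi s_b},\qquad\langle\phi_\xi,\mathbf 1\rangle=f'(\xi)+o(1).$$
This proves the claim on $J\mathbf 1$. For any bounded edge vector $v$, the vector $L_\xi v$ is within $O(1/r)$ of a bounded function of the checks. Put $\psi_\xi=L_\xi^T\phi_{f(\xi)}$ and $Y=J_2'J_2-\mathbf 1\otimes\psi_\xi$. It follows that $|\langle u,Yv\rangle|\le C\eta+o(1)$ whenever $u$ and $v$ have entries in $[-1,1]$. Also $|Y|\le C(A^2+\mathbf 1\otimes\mathbf 1)$ entrywise.

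Now let $\|u\|=\|v\|=1$, and split both vectors at height $T$. The parts above $T$ have mean absolute value at most $1/T$. By (G2),
$$|\langle u,Yv\rangle|\le T^2(C\eta+o(1))+C/T+Cr^{-1/2}.$$
We choose $T$ large and then $\eta$ small. $\square$

## 3 The Properties of the Decoder in the Long Run

From now on $w^t$ is the actual decoder, with $w^0=0$ and $c_t=c$. We fix a small $\delta$ and then a small $\eta$, both depending only on $l$ and $I$. We decompose vectors as $y=a\mathbf 1+v$ with $\langle\psi_{\xi_*},v\rangle=0$.

### 3.1 Stable Equilibrium

Let $\lambda<1$. Since $m_1=\xi_*+o(1)$, Theorem 1 keeps $(w^t,c)$ in $\mathcal N(\xi_*,\eta)$ for all $t\ge1$. Let $y=\Omega(w^t-w^{t'})$ with $t,t'\ge1$. By Lemma 2, two iterations turn it into $a'\mathbf 1+v'$, where
$$|a'|+\|v'\|\le(\lambda^2+C\delta)(|a|+\|v\|)+C\|Zy\|.$$
The last term is $o_N(1)$ by eq.(8). If there is no bad cycle it is zero, and the choice $t'=t+1$ shows that $w^t$ converges.

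By eq.(6) and the proof of Lemma 1, a given cycle with $n$ checks is bad, on typical input, with probability at most $r^{-10n}$. The mean number of such cycles tends to a limit at most $(lr)^n$. For $n\le R/4$ it is at most $(lr)^n$ times a constant independent of $N$. So a bad cycle exists with probability $o(1)$, and we have the following theorem.

**Theorem 2.** *If $\lambda<1$, then w.h.p. $\sup_{t\ge k}\|w^t-w^k\|\le Ce^{-\gamma k}+o_N(1)$ for all $k\ge1$. With probability $1-o(1)$, the decoder converges geometrically to an equilibrium.* $\square$

### 3.2 Loss of Stability

Let $\lambda>1$. We show that staying near $\xi_*$ determines the channel parameter to exponential precision. Suppose one pair $(G,s)$ is typical for both $c$ and $c'\ne c$, so that $|c-c'|\le C/r$. Suppose also that both decoders keep $m_t$ within $\eta$ of their fixed points for $1\le t\le T$.

Put $\Delta_t=\Omega(w^t(c')-w^t(c))/(c'-c)$. Averaging derivatives along segments gives
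$$\Delta_{t+1}=J_t\Delta_t+\mathbf b_t,\qquad\Delta_0=0.$$
Note that $\beta(0)=\beta(\xi_*)$, and define $y_k=-\Delta_{2k+1}/\beta(\xi_*)-\mathbf 1/(1+\lambda)$. By Lemma 2,
$$y_0=\frac{\lambda}{1+\lambda}\mathbf 1+O(\delta),\qquad y_{k+1}=\langle\psi_{\xi_*},y_k\rangle\mathbf 1+Z_ky_k+O(\delta)(1+\|y_k\|).$$
Since $E_0$ is a vanishing fraction of the edges, $Z_k\mathbf 1$ and $Z_k^T\psi_{\xi_*}$ are $o_N(1)$. For $y_k=a_k\mathbf 1+v_k$ we obtain
$$|a_{k+1}-\lambda^2a_k|\le\epsilon_k,\qquad\|v_{k+1}\|\le\|v_k\|+\epsilon_k,\qquad\epsilon_k=C\delta(1+|a_k|+\|v_k\|).$$
For small $\delta$, induction gives $a_k\ge\lambda^k/3$ and $\|v_k\|\le a_k$. But $\|\Delta_t\|\le C/|c-c'|$ by eq.(8). Taking $T=C\ln N$ forces $|c-c'|\le N^{-3}$.

Thus, for each graph and noise word, the set of $c\in I$ for which the input is typical and the decoder stays until time $T$ has measure at most $N^{-3}$. Grouping noise words by weight gives $\sum_x\sup_c\Pr_c(x)\le N+1$. Therefore
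$$\int_I\Pr{}_c(\text{typical, and stays until }T)\,dc\le(N+1)N^{-3}.$$
This is summable in $N$, so the integrand tends to zero for almost every $c$.

There is no return. For $t\ge1$, $m_t$ lies in $[\xi_0,W]$, where $\xi_0=\frac12\min_{[0,W]}f>0$. On this interval $(\xi_*-f(\xi))/(\xi-\xi_*)$ is continuous and positive, and it equals $\lambda$ at $\xi_*$. For small $\eta$, a point at distance at least $\eta$ from $\xi_*$ is therefore sent to the opposite side, at distance at least $(1+\lambda)\eta/2$. Theorem 1 completes the proof of the following.

**Theorem 3.** *Let $\lambda>1$. For almost every $c\in I$, w.h.p. $|m_t-\xi_*|\ge\eta$ for all $t\ge C\ln N$, and the sign of $m_t-\xi_*$ alternates. In particular the decoder does not converge.* $\square$

### 3.3 Accuracy of the Beliefs

We measure the error by the Kullback–Leibler divergence per check from the true $m$-projection,
$$\mathcal E(t)=\frac1M\sum_iD[q_i;q_i^t].$$
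To bound $\mathcal E(1)$ we use an area argument in the manner of [10]. Fix $G$, and let every bit flip at rate $1/r$ for a time $\tau$. Our channel corresponds to $\tau=c+O(1/r)$.

Let $P$ be the law of $s$, let $P^i$ be its law after one more flip of bit $i$, and put $D_i=D[P^i;P]$. The laws $P^i$ and $P$ have equal entropy. Differentiating, we find that the entropy per check $S(\tau)$ of $P$ satisfies $S'=\sum_iD_i/(lN)$. Each $D_i$ decreases in $\tau$ by data processing, so $S$ is concave.

Let $\chi(\tau)$ be the binary entropy of $(1-e^{-2\tau})/2$. Subadditivity gives $S\le\chi$. Let $D_i^0\le D_i$ be the divergence computed from the $l$ checks of $i$ alone. If $i$ is on no 4-cycle, then $D_i^0=l\chi'(\tau)+o(1)$. Integrating gives $S\ge\chi-o(1)$. By concavity $S'=\chi'+o(1)$, and so the mean of $D_i-D_i^0$ is $o(1)$.

Write $\tilde q=q+\kappa^2(1-q)$. Then $P^i/P=\tilde q_i/\kappa$, and hence, for $i$ on no 4-cycle,
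$$\kappa(D_i-D^0_i)=\mathbb E\big[\tilde q_i\ln(\tilde q_i/\tilde q_i^1)-\tilde q_i+\tilde q_i^1\big]\ge\gamma\,\mathbb ED[q_i;q_i^1].$$
The inequality holds pointwise, because $q_i^1$ is of order $1/r$. The two functions of $q_i$ vanish to second order at $q_i^1$ and have comparable second derivatives on $[q_i^1/2,1/2]$. Both are of order $1/r$ below this range, and of order $\ln r$ above it. Thus $\mathbb E\,\mathcal E(1)=o(1)$. On a tree, more iterations condition on more syndromes, so the same bound holds for each fixed $t\ge1$ as $N\to\infty$.

Now suppose $|m_t-\xi_*|\ge\eta$. By (G3) and Theorem 1, at least $\gamma N$ bits have all their checks satisfied and receive messages within $\eta/4$ of $m_t$. For these bits, $(\sqrt{q_i^t}-\sqrt{q_i^1})^2\ge\gamma/r$. Since $D[q;q']\ge(\sqrt q-\sqrt{q'})^2$, we get $\mathcal E(t)+\mathcal E(1)\ge\gamma$. We summarize this as follows.

**Theorem 4.** *There is $\varepsilon_r\to0$ such that $\limsup_N\mathbb E\,\mathcal E(t)\le\varepsilon_r$ for every fixed $t\ge1$. If $\lambda>1$, then for almost every $c\in I$,*
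$$\liminf_{N\to\infty}\ \mathbb E\inf_{t\ge C\ln N}\mathcal E(t)\ge\gamma,$$
*where $\gamma>0$ does not depend on $r$.* $\square$

### 3.4 Bit Error Rate and the Order of Limits

The decoder overrules the channel only at exposed bits, which are too rare for Theorem 1 to describe. We therefore compare it with a decoder that can be analyzed on a tree.

A *test decoder* of length $k$ starts from a constant in $[\xi_0,W]$ and makes $k$ iterations, with parameters $c_n$ satisfying $|c_n-c|\le Cr^{-1/2}$. It then forms $\Lambda$ with the true $\kappa$. For fixed $k$, its messages are local functions of the noise and are Lipschitz in the parameters. So their empirical laws, and that of $\Lambda$, converge in probability to the laws on the tree, uniformly in the parameters.

Number the layers of checks in the tree from the root, starting at 0. By Theorem 1 there are $\mu_n\in[\xi_0,W]$ such that a message $w$ of layer $n$ satisfies
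$$\Pr(|w-\mu_n|>r^{-1/4})\le Cr^{-1/4},\qquad\Pr(|w|>W+1)\le r^{-9}.\tag{9}$$
The true decoder with $k+1$ iterations is a test decoder, since $w^1$ is constant. For it, $\Pr(u<0)$ equals both $p+o(1)$ and $1/(1+e^{\mu_n})+o(1)$. Hence it has $\mu_n=\xi_*+o(1)$, uniformly in $n$ and $k$.

**Lemma 3.** *For even $k$ and every $t>k$, there is a test decoder $\tilde w^{t-k},\dots,\tilde w^t$ with $m(\tilde w^n)=m_n$ and $\|\tilde w^t-w^t\|\le C2^{-k/2}+o_N(1)$, uniformly in $t$.*

*Proof.* Start from $m_{t-k}\mathbf 1$. By Theorem 1 and continuity, we can choose each $c_n=c+O(r^{-1/2})$ so that the next means agree. Then $y_n=\Omega(\tilde w^n-w^n)$ satisfies
$$y_{n+1}=J_ny_n+(c_n-c)\mathbf b_n,\qquad m(\Omega^{-1}y_{n+1})=0.$$
By Lemma 2, $|c_n-c|\le C\|y_n\|$, and $y_{n+2}=a\mathbf 1+Zy_n+O(\delta)\|y_n\|$ for some scalar $a$. By eq.(8), $Zy_n=o_N(1)$. The condition on the mean now gives $a=O(\delta)\|y_n\|+o_N(1)$. So $\|y_{n+2}\|\le\|y_n\|/2+o_N(1)$, while $\|y_{t-k}\|\le C$. $\square$

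**Lemma 4.** *On the tree, $\lim_{\zeta\to0}\limsup_{k\to\infty}\sup\Pr(|\Lambda|\le\zeta)=0$, where the supremum is over the test decoders of length $k$.*

*Proof.* Otherwise take a sequence of counterexamples with $k\to\infty$ and $\zeta\to0$. Let $\pi_n(y)=\Pr(|u|>y)$ in layer $n$. By eq.(2),
$$\pi_n(2\ln r+(l-1)y)\le\big((l-1)\pi_{n+1}(y)\big)^{r-1}.$$
With eq.(9), this makes the laws in each layer tight. Along a subsequence all these laws and the parameters converge. The limits obey eq.(3), and the limit of $\Lambda$ has an atom at 0.

Let $\rho$ be the supremum of the atom masses of the limit laws of $u$, over all layers. The atoms of $\hat h$ have mass at most $\rho$. The event $\hat h=0$ requires one of its $l-1\ge2$ messages to exceed $W+1$ in modulus and another to take a prescribed value. So its probability is at most $lr^{-9}\rho$.

Given $\hat h\ne0$, the variable $X=\ln\coth(|\hat h|/2)$ has largest atom $\rho'\le3\rho$. Also $\rho'\le1-\gamma$, since $\hat h$ is near each of $-\ln\kappa\pm(l-1)\mu_n$ with probability bounded below. Kesten's inequality [5] says that a sum of $n$ independent copies of $X$ has atoms of mass at most $C\rho'/\sqrt{n(1-\rho')}$. By eq.(3), $\ln\coth(|u'|/2)$ is such a sum with $r-1$ terms, unless some $\hat h_j$ is zero. Hence $\rho\le C\rho/\sqrt r+lr^{-8}\rho$, and $\rho=0$. Then $\Lambda$ has no atom, a contradiction. $\square$

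**Lemma 5.** *Let $\lambda>1$. There are $n_1$ and $\gamma_r>0$, independent of $k$, with the following property. Every test decoder with $k>n_1$ and $|\mu_{n_1+1}-\xi_*|\ge\eta/2$ has error probability at least $P_{\rm DE}+\gamma_r$ on the tree.*

*Proof.* The true decoder with $k+1$ iterations is the Bayes rule for the same syndromes, and its error probability is at least $P_{\rm DE}$. The excess error of the test decoder is at least the expectation of $\tanh(|\Lambda^{\rm true}|/2)$ on the event that the two decisions are opposite. We construct such an event.

Put $F(\xi)=\ln\coth(ce^{-(l-1)\xi})$. Suppose all inputs $s_bw_{b\to j}$ of a message lie in $[\xi',\xi'']\subset[0,\infty)$. By eq.(1), in both decoders the message lies in $[F(\xi'),F(\xi'')]$ up to $O(r^{-1/2})$.

From $\lambda>1$ and $\xi_*\ge2e^{-2c}$ we get $(l-1)\xi_*\ge\sinh(2c)/c\ge2+4c^2/3$, and so $ce^{-(l-1)\xi_*}<0.06$. We have $F'(\xi)=(l-1)2y/\sinh2y$ with $y=ce^{-(l-1)\xi}$, and $F(\xi_*)>\xi_*$. So there is $\xi_1$ slightly below $\xi_*$ such that $F'>3/2$ and $F(\xi)>\xi$ on $[\xi_1,\infty)$. Choose $n_1\ge1$ and $\theta\in[\xi_1,F(\xi_1)]$ with
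$$F^{n_1}(\theta)=-(\ln\kappa)/l.$$
The number $y_0=(\ln\coth\theta)/c$ stays in a compact subset of $(e^{-(l-1)\xi_*},e^{(l-1)\xi_*})$, and $\ln\coth(cy_0)=\theta$.

Write $\mu=\mu_{n_1+1}$. The three points $(e^{-S\xi_*},e^{-S\mu})$, for $S\in\{l-1,l-3,1-l\}$, lie on a strictly convex or strictly concave curve. They span a triangle whose interior meets the vertical line at $y_0$. So the triangle contains a point $(y_1,y_2)$ with $y_0$ strictly between $y_1$ and $y_2$. By compactness, the margins can be bounded below independently of $r$ and $\mu$.

Consider the following event.

1. The root is flipped, and no other bit of a check in layers $0,\dots,n_1$ is flipped.
2. Below each check $a$ of layer $n_1$, the sums $\sum_{b\in j\setminus a}s_b$ take the three values $S$ in the proportions that represent $(y_1,y_2)$, up to rounding.
3. All messages of layer $n_1+1$ are within $o(1)$ of $\xi_*$ in the true decoder, and of $\mu$ in the test decoder.

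The subtrees at layer $n_1+1$ are independent. By eq.(9), each meets its requirements with probability at least $p-o(1)$. So the probability of the event is bounded below independently of $k$.

On the event, the messages of layer $n_1$ are $\ln\coth(cy_1)+o(1)$ in the true decoder and $\ln\coth(cy_2)+o(1)$ in the test decoder. They lie on opposite sides of $\theta$, at distance at least $\gamma$. The checks in layers $1,\dots,n_1$ are satisfied and $F'>3/2$, so this margin survives up to the root. There $\Lambda=\ln\kappa+\sum_aw_{a\to i}$. Its two values have opposite signs and modulus at least $\gamma$. $\square$

We can now answer the question on the order of limits.

**Theorem 5.** *If $\lambda<1$, then*
$$\lim_{N\to\infty}\limsup_{t\to\infty}|\mathbb EP_b(t)-P_{\rm DE}|=0.$$
*If $\lambda>1$, then for almost every $c\in I$, w.h.p. $P_b(t)\ge P_{\rm DE}+\gamma_r/3$ for all $t\ge C\ln N$. In particular,*
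$$\liminf_{N\to\infty}\ \liminf_{t\to\infty}\ \mathbb EP_b(t)\ >\ \lim_{t\to\infty}\ \lim_{N\to\infty}\mathbb EP_b(t).$$

*Proof.* Let $\lambda>1$. By Lemma 4, choose $\zeta$ so that $\Pr(|\Lambda|\le2\zeta)\le\gamma_r/4$ for all sufficiently long test decoders. Take a large even $k$, and for each $t\ge C\ln N$ take the test decoder of Lemma 3. By Theorem 3 it meets the hypothesis of Lemma 5. So on the tree, $\Pr(\Lambda<-2\zeta)\ge P_{\rm DE}+3\gamma_r/4$.

The convergence of the empirical laws is uniform in the parameters, so it applies although these depend on $G$, $s$ and $t$. Thus at least a fraction $P_{\rm DE}+3\gamma_r/4-o_N(1)$ of the bits have a test value $\Lambda_i<-\zeta$. By Lemma 3, the actual $\Lambda_i$ differs from the test value by $\zeta$ or more on a fraction at most $C2^{-k}/\zeta^2+o_N(1)$. This is below $\gamma_r/4$ for large $k$, which proves the claim.

If $\lambda<1$, use $w^k$ as the test decoder and Theorem 2 in place of Lemma 3. The same comparison shows that $\sup_{t\ge k}|P_b(t)-P_b(k)|$ tends to zero in probability as $N\to\infty$ and then $k\to\infty$. $\square$

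### 3.5 Chaos

As $c\to0$ we have $\xi_*=\ln(1/c)+O(c^2)$. The formula for $g$ then gives, uniformly for bounded $y\ge0$,
$$f(\xi_*y)/\xi_*\longrightarrow\big(1+(l-1)\min(y,1-y)\big)_+.$$
On $[0,1]$, the second iterate of the limit is $(1-\nu\min(y,1-y))_+$, with $\nu=(l-1)^2$. The intervals $I_0=[\nu^{-1}-\nu^{-2},\nu^{-1}]$ and $I_1=1-I_0$ are disjoint and lie inside $(0,1)$. The fourth iterate sends the two ends of each interval to 0 and 1.

Fix a small $c$ and then a large $r$, and start the decoder from $\xi\mathbf 1$. Suppose that $m_{4k}/\xi_*$ runs through $I_0$ or $I_1$, from one end to the other, as $\xi$ runs through a closed interval. By Theorem 1, $m_{4k+4}/\xi_*$ is near 0 at one end of this interval and near 1 at the other. By continuity, it runs through either $I_0$ or $I_1$, as we choose, on a closed subinterval. Intersecting the nested intervals gives the last theorem.

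**Theorem 6.** *There is $c_0(l)>0$ such that, for $0<c<c_0$ and $r\ge r_0(l,c)$, the following holds w.h.p. For every binary sequence $i_0,i_1,\dots$ there is a constant initial message for which $m_{4k}/\xi_*\in I_{i_k}$ for all $k$.* $\square$

One received word thus gives at least $2^{t/4}$ trajectories of length $t$ that can be told apart by their mean message alone.

## 4 Discussion

For the codes studied here, accuracy and convergence of the BP decoder are separate matters. The beliefs described by density evolution are nearly the true ones on both sides of $\lambda=1$, but the decoder keeps them only on one side. The eigenvalue responsible belongs to a collective mode, the common confidence of all messages. It does not come from short cycles, which enter the proofs only as an error term.

The mode is also visible in the local criterion of [4, 12]. By the proof of Theorem 1, any equilibrium in $K$ lies near $\xi_*\mathbf 1$. If $\lambda>1$, the induction of Section 3.2, without the forcing term, shows that its Jacobian has spectral radius greater than 1.

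Our results have limits. The degree $r$ must be large, and we have not computed how large. For such $r$ the noise exceeds the Shannon limit of the code, so nothing here contradicts the exchange of limits below the threshold. The gap $\gamma_r$ in the bit error rate is very small, whereas the gap in Theorem 4 does not depend on $r$. A null set of channel parameters is excluded when $\lambda>1$. Whether the oscillating phase reaches down to the decoding threshold, and whether damping or a serial schedule removes it, are left open.
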